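\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dH}{d_{H^\circ}}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A short proof of fast rates for the estimation of unbalanced transport potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short and self-contained proof of the rate $n^{-2/(2+\alpha)}$ of Vacher and Vialard for the semi-dual estimator of quadratic unbalanced optimal transport (UOT) potentials, over a class with metric entropy exponent $\alpha<2$. Stability follows from one differentiation along a segment, with no appeal to balanced transport. The resulting quadratic term is then subtracted from the empirical process, which makes localization and concentration inequalities unnecessary. The entropy hypothesis needs a correction: it must bear on the potentials and on their conjugates, in the empirical norms. Two examples show that the rate fails if either change is omitted.
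\end{abstract}

\section{Introduction}

Optimal transport (OT) compares two probability measures through the cheapest coupling between them. Unbalanced optimal transport (UOT) lets the marginals of the coupling deviate from the data, at a price set by a convex entropy $\varphi$. For the quadratic cost, the transport map is in both cases the gradient of a convex \emph{potential}, which minimizes a functional called the semi-dual. When only samples are available, the potential can be estimated by minimizing the empirical semi-dual over a class $C$.

For balanced OT, this estimator was analyzed by \citet{HR21} for smooth potentials and by \citet{DNP22} over general classes. \citet{VV22} treated the unbalanced case; see also \citet{VV23} and, for plug-in estimators, \citet{PII26}. Their main result \citep[Proposition 4]{VV22} is that the squared error is of order $n^{-2/(2+\alpha)}$ when $\varphi^*$ is locally strongly convex and the metric entropy of $C$ at scale $u$ is $O(u^{-\alpha})$, with $\alpha<2$. Their proof identifies the UOT potential with a balanced one \citep{GGV21} and invokes the stability of balanced OT. It then bounds localized empirical processes with an entropy integral and Bousquet's concentration inequality, moves the estimator into a small ball by interpolation, solves for the radius, and integrates a tail bound. One could instead call on general theorems for empirical risk minimization \citep{BBM05,Mas07}, but these also rest on localization and on concentration inequalities of Talagrand type.

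In this note, we keep only the chaining behind the entropy integral, and we prove it in full. Apart from basic convex analysis, our tools are Jensen's inequality and the bound $\cosh t\le e^{t^2/2}$. One lemma gives both the generic bound and the fast rate, with explicit constants, and $C$ need not be convex. The statistical idea is borrowed from learning theory: it is the \emph{offset} process of \citet{RS14} and \citet{LRS15}, and related arguments appear in \citet{ZH16} and \citet{BGS16}. Our part is the direct proof of stability, the reduction of the UOT problem to an offset process, and the examples described next.

The statement itself needs care. As printed in \citet{VV22}, the hypothesis bounds the entropy of $C$ in the population norms $L^2(\mu)$ and $L^2(\nu)$. \emph{In that literal form the result is false.} The entropy integral used in its proof holds for the empirical norms, and the second empirical process is indexed by the class $C^*$ of conjugates. We therefore bound the quantities that this proof calls for, namely the entropies of $C$ in $L^2(\hat\mu)$ and of $C^*$ in $L^2(\hat\nu)$, and only in expectation. A sup-norm entropy bound on $C$ alone is sufficient. The other assumptions, the estimator and the rate are unchanged (Proposition~\ref{prop:fast}), and Proposition~\ref{prop:counter} shows that neither correction can be omitted.

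\paragraph{Assumptions and notations}
Throughout, $\mu,\nu$ are probability measures on compact sets $X,Y\subset\R^d$, and $\hat\mu,\hat\nu$ are the empirical measures of i.i.d.\ samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$. We write $\langle f,\mu\rangle=\int f\ud\mu$, $q=\frac12\|\cdot\|^2$, and $B_r$ for the closed centered ball of radius $r$. The metric entropy $H(\mathcal F,\|\cdot\|,u)$ is the logarithm of the least number of closed balls of radius $u$, centered in $\mathcal F$, that cover $\mathcal F$. Expectations of entropies are outer expectations if need be. The symbol $\lesssim$ hides nonrandom constants independent of $n$ and $u$.

If $z:\R^d\to\R$ is $\lambda$-strongly convex, its conjugate $z^*(y)=\sup_x\{x^\top y-z(x)\}$ has a $\frac1\lambda$-Lipschitz gradient, and the supremum is attained at $\nabla z^*(y)$. Since the maximized function is $\lambda$-strongly concave,
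\begin{equation}\label{eq:fenchel}
x^\top y-z(x)\le z^*(y)-\frac\lambda2\|x-\nabla z^*(y)\|^2\qquad\text{for all }x,y\in\R^d.
\end{equation}

\section{Unbalanced Optimal Transport}

This section recalls the semi-dual problem and proves its stability. Let $\varphi:\R_+\to[0,+\infty]$ be convex and lower semicontinuous with $\varphi(1)=0$, and let $D_\varphi$ be the associated Csisz\'ar divergence. The primal problem is
\[
\operatorname{UOT}(\mu,\nu)=\inf_{\gamma\in\mathcal M_+(X\times Y)}D_\varphi(\gamma_0,\mu)+D_\varphi(\gamma_1,\nu)+\int q(x-y)\ud\gamma(x,y),
\]
where $\gamma_0,\gamma_1$ are the marginals of $\gamma$. The conjugate $\varphi^*(t)=\sup_{r\ge0}\{rt-\varphi(r)\}$ is convex and nondecreasing. Following \citet{VV22}, we take it to be differentiable, so that $(\varphi^*)'(0)=1$. Balanced OT corresponds to $\varphi^*(t)=t$ and the Kullback--Leibler divergence to $\varphi^*(t)=e^t-1$.

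Up to sign, the dual problem minimizes $\langle\varphi^*(v-q),\mu\rangle+\langle\varphi^*(v'-q),\nu\rangle$ over pairs of continuous functions such that $v(x)+v'(y)\ge x^\top y$ on $X\times Y$.

\begin{definition}[Semi-dual]
The semi-dual functional is
\[
J(z)=\langle\varphi^*(z-q),\mu\rangle+\langle\varphi^*(z^*-q),\nu\rangle .
\]
A convex function $z_0$ is an optimal potential if $(z_0,z_0^*)$ solves the dual problem. We then set $\tilde\mu=(\varphi^*)'(z_0-q)\,\mu$ and $\tilde\nu=(\varphi^*)'(z_0^*-q)\,\nu$.
\end{definition}

For every strongly convex $z:\R^d\to\R$ the pair $(z,z^*)$ is admissible, hence $J(z_0)\le J(z)$. This is the only property of $z_0$ that we use.

\begin{proposition}[Stability estimate]\label{prop:stab}
Let $z_0$ be an optimal potential, and assume that $z_0$ and $z$ are $\lambda$-strongly convex on $\R^d$. Let $m\ge0$ be such that $\varphi^*$ is $m$-strongly convex on an interval containing the values of $z-q$, $z_0-q$ on $\operatorname{supp}\mu$ and those of $z^*-q$, $z_0^*-q$ on $\operatorname{supp}\nu$. Then $J(z)-J(z_0)\ge\dH(z,z_0)^2$, where
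\[
\dH(z,z_0)^2\coloneqq\frac\lambda2\|\nabla(z^*-z_0^*)\|_{L^2(\tilde\nu)}^2+\frac m2\Big(\|z-z_0\|^2_{L^2(\mu)}+\|z^*-z_0^*\|^2_{L^2(\nu)}\Big).
\]
\end{proposition}

\begin{proof}
Put $h=z-z_0$, $k=z^*-z_0^*$ and $w=\frac\lambda2\|\nabla k\|^2$, and let $s\in[0,1]$. Average the inequalities \eqref{eq:fenchel} for $z_0$ and $z$ with weights $1-s$ and $s$. Using $(1-s)\|x-a\|^2+s\|x-a'\|^2\ge s(1-s)\|a-a'\|^2$ and taking the supremum over $x$, we get
\[
(z_0+sh)^*\le z_0^*+sk-s(1-s)w .
\]
As $z_0$ is optimal and $\varphi^*$ is nondecreasing,
\[
J(z_0)\le\langle\varphi^*(z_0-q+sh),\mu\rangle+\langle\varphi^*(z_0^*-q+sk-s(1-s)w),\nu\rangle .
\]
Equality holds at $s=0$, so the right-hand side has a nonnegative derivative there. All the functions involved are bounded on the supports, so we may differentiate under the integrals:
\[
\langle h,\tilde\mu\rangle+\langle k,\tilde\nu\rangle\ge\langle w,\tilde\nu\rangle .
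\]
The claim follows, because the $m$-strong convexity of $\varphi^*$ gives
\[
J(z)-J(z_0)\ge\langle h,\tilde\mu\rangle+\langle k,\tilde\nu\rangle+\frac m2\big(\langle h^2,\mu\rangle+\langle k^2,\nu\rangle\big).\qedhere
\]
\end{proof}

This is the estimate of \citet[Proposition 2]{VV22} in the case needed for the rates; its balanced version is in \citet[Proposition 10]{HR21}. The convexity of the Legendre transform along a segment is also the starting point of \citet{DM21}, who use second derivatives. The pseudo-distance of \citet{VV22} has the same three terms as $\dH$, with weights $\frac1{2\lambda}$ and $C'$ in place of $\frac\lambda2$ and $\frac m2$. This affects only the constants in the rates below.

\section{Estimation of UOT maps}

\begin{definition}[Empirical potential]
Let $\hat J$ be the semi-dual functional of $(\hat\mu,\hat\nu)$ and let $C$ be a set of functions from $\R^d$ to $\R$. An empirical potential is a measurable choice of $\hat z\in\arg\min_{z\in C}\hat J(z)$.
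\end{definition}

With $C^*=\{z^*:z\in C\}$, we measure the size of $C$ by
\[
H_n(u)\coloneqq\max\Big\{\E\,H(C,L^2(\hat\mu),u),\ \E\,H(C^*,L^2(\hat\nu),u)\Big\}.
\]

\subsection{Generic case}

The numbered assumptions are those of \citet{VV22}.

\begin{assumption}\label{as:supp}
Both $\mu$ and $\nu$ are supported in $B_R$.
\end{assumption}
\begin{assumption}\label{as:ac}
Both $\mu$ and $\nu$ are absolutely continuous.
\end{assumption}
\begin{assumption}\label{as:bias}
Some $\tilde z_0\in C$ satisfies $\tilde z_0=z_0$ on $\operatorname{supp}\mu$ and $\tilde z_0^*=z_0^*$ on $\operatorname{supp}\nu$.
\end{assumption}
\begin{assumption}\label{as:C}
Every $z\in C$ is $\lambda$-strongly convex, with $z\ge l$ on $\R^d$ and $|z|\le M(r)$ on each ball $B_r$.
\end{assumption}

Two convex functions that agree on a set have the same gradient at Lebesgue-almost every point of it. Hence replacing $z_0$ by $\tilde z_0$ changes none of $J(z_0)$, $\hat J(z_0)$ and $\dH(\cdot,z_0)$, and we suppose from now on that $z_0\in C$. The first lemma gathers elementary bounds, as in \citet[Lemmas 1 and 2]{VV22}.

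\begin{lemma}\label{lem:bounds}
Let $G=R/\lambda+\sqrt{2(M(0)-l)/\lambda}$ and $b=M(R)+RG+|l|+R^2/2$. For all $z\in C$ we have $|z-q|\le b$ and $|z^*-q|\le b$ on $B_R$. Moreover, $H_n(u)\le H(C,L^\infty(B_G),u)$.
\end{lemma}

\begin{proof}
At $x=y=0$, \eqref{eq:fenchel} gives $\frac\lambda2\|\nabla z^*(0)\|^2\le z(0)+z^*(0)\le M(0)-l$. Thus $\|\nabla z^*\|\le G$ on $B_R$, and $z^*(y)=\max_{x\in B_G}\{x^\top y-z(x)\}$ for $y\in B_R$. This formula shows that $-M(R)\le z^*\le RG-l$ on $B_R$, and that conjugation is $1$-Lipschitz on $C$ from $L^\infty(B_G)$ to $L^\infty(B_R)$.
\end{proof}

On $[-b,b]$, the function $\varphi^*$ is Lipschitz with constant $L=(\varphi^*)'(b)\ge1$. We let $m\ge0$ be its modulus of strong convexity on this interval, so that Proposition~\ref{prop:stab} applies to every $z\in C$. Set
\[
f_z=\frac{\varphi^*(z-q)-\varphi^*(z_0-q)}L,\qquad \bar f_z=\frac{\varphi^*(z^*-q)-\varphi^*(z_0^*-q)}L .
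\]
On $B_R$ we have $|f_z|\le|z-z_0|\le2b$ and $|\bar f_z|\le|z^*-z_0^*|\le 2b$. For $c>0$, the offset processes are
\begin{align*}
W(c)&=\sup_{z\in C}\big\{\langle f_z,\mu-\hat\mu\rangle-2c\langle f_z^2,\mu\rangle\big\},\\
W^*(c)&=\sup_{z\in C}\big\{\langle\bar f_z,\nu-\hat\nu\rangle-2c\langle\bar f_z^2,\nu\rangle\big\}.
\end{align*}
Since $\hat J(\hat z)\le\hat J(z_0)$, we have $J(\hat z)-J(z_0)\le L\langle f_{\hat z},\mu-\hat\mu\rangle+L\langle\bar f_{\hat z},\nu-\hat\nu\rangle$, and therefore
\begin{equation}\label{eq:basic}
\begin{split}
J(\hat z)-J(z_0)\le{}&L\big(W(c)+W^*(c)\big)\\
&+2cL\Big(\|\hat z-z_0\|^2_{L^2(\mu)}+\|\hat z^*-z_0^*\|^2_{L^2(\nu)}\Big).
\end{split}
\end{equation}

The next lemma is the only probabilistic step. It follows the scheme of \citet[Theorem 3, Lemmas 5 and 6]{LRS15}, with the identity \eqref{eq:identity} in place of their contraction arguments.

\begin{lemma}\label{lem:offset}
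Let $0<c\le\frac1{2b}$, $\tau>0$ and $0\le\delta\le\tau$. Both $\E[W(c)]$ and $\E[W^*(c)]$ are at most
\[
\frac92c\tau^2+\frac{8H_n(\tau)}{cn}+6\delta+\frac{72}{\sqrt n}\int_{\delta/4}^\tau\sqrt{H_n(u)}\ud u .
\]
\end{lemma}

\begin{proof}
We treat $W(c)$. For $W^*(c)$, replace $z,f_z,\mu$ by $z^*,\bar f_z,\nu$. We may assume $\delta>0$, the case $\delta=0$ following in the limit. We identify a function with its values at $X_1,\dots,X_n$, and write $(v,v')_n=\frac1n\sum_iv_iv_i'$ and $\|v\|_n^2=(v,v)_n$. Let $\varepsilon$ be uniform on $\{-1,1\}^n$ and independent of the sample.

\paragraph{Symmetrization}
Put $g_z=f_z-cf_z^2$. On $B_R$ we have $c|f_z|\le1$, so $|g_z|\le2|f_z|$ and $|g_z-g_{z'}|\le3|z-z'|$. Moreover,
\begin{equation}\label{eq:identity}
\langle f_z,\mu-\hat\mu\rangle-2c\langle f_z^2,\mu\rangle=\langle g_z,\mu-\hat\mu\rangle-c\langle f_z^2,\mu+\hat\mu\rangle .
\end{equation}
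Let $(X_i')$ be an independent copy of the sample. By Jensen's inequality,
\[
\E[W(c)]\le\E\sup_{z\in C}\frac1n\sum_{i=1}^n\Big(g_z(X_i')-g_z(X_i)-cf_z(X_i')^2-cf_z(X_i)^2\Big).
\]
Exchange $X_i$ and $X_i'$ whenever $\varepsilon_i=-1$. This preserves the joint law and the quadratic terms, and multiplies $g_z(X_i')-g_z(X_i)$ by $\varepsilon_i$. Splitting the supremum between the two samples and using $f_z^2\ge g_z^2/4$, we obtain
\[
\E[W(c)]\le2\,\E[V],\qquad V\coloneqq\sup_{z\in C}\Big\{(\varepsilon,g_z)_n-\frac c4\|g_z\|_n^2\Big\}.
\]

\paragraph{Finite sets}
For $v\in\R^n$ and $t>0$, the bound $\cosh x\le e^{x^2/2}$ gives $\E\exp\big(2tn[(\varepsilon,v)_n-t\|v\|_n^2]\big)\le1$. Summing over a finite set $A\subset\R^n$ and applying Jensen's inequality yields
\begin{equation}\label{eq:finite}
\E\max_{v\in A}\big\{(\varepsilon,v)_n-t\|v\|_n^2\big\}\le\frac{\log|A|}{2tn}.
\end{equation}
If $\|v\|_n\le\rho$ on $A$, optimizing over $t$ gives
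\begin{equation}\label{eq:finite2}
\E\max_{v\in A}\,(\varepsilon,v)_n\le\rho\sqrt{2\log|A|/n}.
\end{equation}

\paragraph{Chaining}
Let $u_j=2^{-j}\tau$ and let $N\ge0$ be the first index with $u_N\le\delta$. Fix the sample and put $\eta_j=H(C,L^2(\hat\mu),u_j)$. For each $j$, every $g=g_z$ is within $\|\cdot\|_n$-distance $3u_j$ of some $g^j$ taken from a set of size at most $e^{\eta_j}$. Since $\|g\|_n^2\ge\frac12\|g^0\|_n^2-9\tau^2$ and $\|\varepsilon\|_n=1$,
\[
(\varepsilon,g)_n-\frac c4\|g\|_n^2\le\frac94c\tau^2+\Big[(\varepsilon,g^0)_n-\frac c8\|g^0\|_n^2\Big]+3\delta+\sum_{j=1}^N(\varepsilon,g^j-g^{j-1})_n .
\]
The increment $g^j-g^{j-1}$ has norm at most $9u_j$ and takes at most $e^{2\eta_j}$ values. Apply \eqref{eq:finite} to the bracket and \eqref{eq:finite2} to each increment, then average over the sample using the concavity of the square root:
\[
\E[V]\le\frac94c\tau^2+\frac{4H_n(\tau)}{cn}+3\delta+\frac{18}{\sqrt n}\sum_{j=1}^Nu_j\sqrt{H_n(u_j)} .
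\]
To conclude, note that $u_j\sqrt{H_n(u_j)}\le2\int_{u_{j+1}}^{u_j}\sqrt{H_n(u)}\ud u$ and $u_{N+1}>\delta/4$.
\end{proof}

Letting the offset vanish, we recover the generic bound of \citet[Proposition 3]{VV22} up to the values of the constants. It includes the balanced case and is not needed for the fast rate.

\begin{proposition}\label{prop:generic}
Under Assumptions \ref{as:supp}--\ref{as:C}, for all $0\le\delta\le2b$,
\[
\E[\dH(\hat z,z_0)^2]\le12L\delta+\frac{144L}{\sqrt n}\int_{\delta/4}^{2b}\sqrt{H_n(u)}\ud u .
\]
\end{proposition}

\begin{proof}
Combine Proposition~\ref{prop:stab}, \eqref{eq:basic} and Lemma~\ref{lem:offset} with $\tau=2b$, for which $H_n(\tau)=0$. Then let $c\to0$.
\end{proof}

\subsection{Low metric entropy case}

\begin{assumption}\label{as:sc}
On each compact interval, $\varphi^*$ is strongly convex.
\end{assumption}

Now $m>0$, so the last term of \eqref{eq:basic} can be absorbed into the left-hand side for a value of $c$ that does not depend on $n$. This gives the main result.

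\begin{proposition}[Fast rates]\label{prop:fast}
Let Assumptions \ref{as:supp}--\ref{as:sc} hold and let $n\ge1$. Suppose that $H_n(u)\le Pu^{-\alpha}$ for all $u>0$, where $P>0$ and $0\le\alpha<2$. Then, with $c=\min\{\frac1{2b},\frac m{8L}\}$,
\[
\E[\dH(\hat z,z_0)^2]\le\E[J(\hat z)-J(z_0)]\le L\Big(18c+\frac{32}c+\frac{576}{2-\alpha}\Big)\Big(\frac Pn\Big)^{\frac1{1+\alpha/2}} .
\]
\end{proposition}

\begin{proof}
The first inequality is Proposition~\ref{prop:stab}. As $2cL\le m/4$, the same proposition bounds the last term of \eqref{eq:basic} by $\frac12(J(\hat z)-J(z_0))$. Hence
\[
J(\hat z)-J(z_0)\le2L\big(W(c)+W^*(c)\big).
\]
Apply Lemma~\ref{lem:offset} with $\delta=0$ and $\tau=(P/n)^{1/(2+\alpha)}$, for which
\[
\frac{H_n(\tau)}n\le\tau^2\qquad\text{and}\qquad\frac1{\sqrt n}\int_0^\tau\sqrt{H_n(u)}\ud u\le\frac{2\tau^2}{2-\alpha}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:smooth}
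Under Assumptions \ref{as:supp}--\ref{as:sc}, if $C$ is bounded in $\mathcal C^{k+2}(B_G)$ with $k+2>d/2$, then
\[
\E[\dH(\hat z,z_0)^2]\lesssim n^{-\frac1{1+\frac d{2(k+2)}}}.
\]
\end{corollary}

\begin{proof}
A bounded subset of $\mathcal C^s(B_G)$ has sup-norm entropy $O(u^{-d/s})$ \citep[Theorem 2.7.1]{VW96}. By Lemma~\ref{lem:bounds}, Proposition~\ref{prop:fast} applies with $\alpha=d/(k+2)$.
\end{proof}

The class that \citet[Corollary 2]{VV22} build for $k$-times differentiable densities is of this kind. Their application to smooth measures is therefore not affected by the correction of the entropy hypothesis.

\subsection{Other entropy conditions}

The proof of the rates is complete, and this last part only justifies our definition of $H_n$. The hypothesis printed in \citet[Proposition 4]{VV22} is $H(C,L^2(\mu),u)+H(C,L^2(\nu),u)\lesssim u^{-\alpha}$. In the examples below $\mu=\nu$. Thus case (i) refutes the printed statement, even if the conjugates are controlled too, and case (ii) shows that passing to empirical norms is not enough if the conjugates are left out.

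\begin{proposition}\label{prop:counter}
Let $0<\alpha<2$, $d>4+8/\alpha$ and $\varphi^*(t)=e^t-1$, and let the two samples be independent. Consider the conditions
\begin{enumerate}
\item[(i)] $H(C,L^2(\mu),u)+H(C^*,L^2(\nu),u)\lesssim u^{-\alpha}$;
\item[(ii)] $H(C,L^2(\hat\mu),u)+H(C,L^2(\hat\nu),u)\lesssim u^{-\alpha}$ almost surely.
\end{enumerate}
For each of them, there are measures $\mu=\nu$ and a class $C$, independent of $n$, which satisfy the condition and Assumptions \ref{as:supp}--\ref{as:sc}, and for which some empirical potential has $\E[\dH(\hat z,z_0)^2]\gtrsim n^{-1/2}$ for all large $n$.
\end{proposition}

\begin{proof}
When $\mu=\nu$, the bound $e^t-1\ge t$ shows that the dual objective is at least $\langle v+v'-2q,\mu\rangle\ge0=J(q)$. So $z_0=q$ is optimal and $\tilde\nu=\nu$. Note also that $d>8$.

\paragraph{Case (i)}
Let $\mu$ be uniform on $B_1$. For $k\ge1$ and $A=(a_1,\dots,a_k)\in(B_1)^k$, set
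\[
r_k=\tfrac12k^{-1/4},\qquad h_A=\max_{i\le k}\big(r_k^2-\tfrac14\|\cdot-a_i\|^2\big)_+,\qquad z_A=q+\tfrac12r_k+h_A .
\]
Let $C$ consist of $q$ and all the $z_A$. Each $z_A$ is a maximum of $\frac12$-strongly convex quadratics and $0\le z_A-q\le\frac12$, so the assumptions hold. The set $C-q$ is compact for the uniform norm, so $\hat J$ has a minimizer on $C$. The conjugates are
\[
z_A^*=q-\tfrac12r_k-\bar h_A,\qquad\bar h_A(y)=\inf_x\{q(x-y)+h_A(x)\},
\]
and we have $0\le\bar h_A\le h_A\le r_k^2$ and $\bar h_A(a_i)=r_k^2$.

The entropies vanish for $u\ge1$. Let $u<1$ and $K=(4/u)^{8/(d-4)}$. The functions $h_A$ and $\bar h_A$ vanish outside a set of mass at most $k^{1-d/4}$, so their $L^2(\mu)$ norms are at most $u/4$ when $k>K$. All these levels are thus covered by $O(1/u)$ balls. A level $k\le K$ is covered by $(3/u)^{dk}$ balls, since moving each $a_i$ by at most $u$ changes $h_A$ and $\bar h_A$ by at most $u$. Both entropies are therefore $O(K\log(3/u))=O(u^{-\alpha})$.

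With probability at least $1-n^{2-d/4}$, which tends to $1$, we have $\|X_i-Y_j\|>2r_n$ for all $i,j$. On this event and for large $n$, the choice $A=(Y_1,\dots,Y_n)$ gives
\[
\hat J(z_A)=e^{r_n/2}+e^{-r_n/2-r_n^2}-2=-\tfrac34r_n^2+O(r_n^3)\le-\tfrac12r_n^2 .
\]
On the other hand, $\hat J(q)=0$, and $e^t-1\ge t$ gives $\hat J\ge-r_k^2$ on level $k$. Every minimizer then lies on a level with $r_k^2\ge r_n^2/2$, and
\[
\|\hat z-q\|^2_{L^2(\mu)}\ge r_k^2/4\ge n^{-1/2}/32 .
\]

\paragraph{Case (ii)}
Let $\rho_j=j^{-1/8}$ for $j\ge1$, and choose disjoint balls $B(a_j,\rho_j)$ in a bounded set. This is possible because those with $2^i\le j<2^{i+1}$ fit in a cube of side $O(2^{i/d-i/8})$, and these sides are summable. Let $\mu$ spread a mass proportional to $j^{-5/4}$ uniformly on $D_j=B(a_j,4^{-j}\rho_j)$. Fix a smooth function $\chi$ supported in $B_1$ such that $\|\nabla^2\chi\|\le\frac12$ and $\chi(x)=\kappa x_1$ on $B_{1/2}$, for some $0<\kappa\le\frac14$. Let $C$ consist of the $\frac12$-strongly convex functions
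\[
z_S=q+\sum_{j\in S}\rho_j^2\,\chi\Big(\frac{\cdot-a_j}{\rho_j}\Big),\qquad S\subset\{1,2,\dots\}.
\]
The assumptions hold, with $z_\emptyset=q$. The $2^k$ functions with $S\subset\{1,\dots,k\}$ form a $4^{-k}$-net of $C$ for the uniform norm on $\bigcup_jD_j$, which proves (ii).

For $y\in D_j$, the point $x=y-\mathbf 1_{j\in S}\,\kappa\rho_je_1$ lies in $B(a_j,\rho_j/2)$ and satisfies $\nabla z_S(x)=y$. Hence $\nabla z_S^*(y)=x$, and the values of $z_S$ and $z_S^*$ on $D_j$ depend on $S$ only through $\mathbf 1_{j\in S}$. So $\hat J$ has a minimizer $z_S$ for which $S$ contains every $j$ such that $D_j$ holds no sample point. At most $2n$ indices are missing from this $S$, and
\[
\|\nabla(z_S^*-q)\|^2_{L^2(\nu)}\gtrsim\sum_{j>2n}j^{-5/4}\rho_j^2\gtrsim n^{-1/2}.\qedhere
\]
\end{proof}

\end{document}
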